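# A Short Convergence Proof for the Index Algorithm Employing Joint Space-Filling Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongin's index algorithm minimizes a Lipschitz function under partially defined Lipschitz constraints by searching along several shifted space-filling curves. His convergence theorem assumes that an ε-reserved solution exists and that the running estimates of the Hölder coefficients eventually become large enough. It asserts that every accumulation point of the trials is feasible and no worse than that solution or any feasible trial. We derive this theorem, with its original constant, from a packing argument and one inequality between two intervals. We also justify the Hölder coefficient that the original proof uses for cubes of edge 2.

**Key words.** Non-convex programming, index method, space-filling curves, global convergence.

## 1. Introduction

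The index algorithm with a multiple scanning was introduced in Strongin (1992), whose main result (Theorem 2 there) gives sufficient conditions for global convergence. Its proof attaches a nested sequence of intervals to each accumulation point. Four arguments by contradiction then show that a feasible trial occurs, that accumulation points are feasible, that they are no worse than any feasible trial, and that they are no worse than the ε-reserved solution. To the best of our knowledge, later treatments also work with the intervals containing a limit point (see Strongin and Sergeyev (2000) and Sergeyev *et al.* (2003); general schemes are studied in Pintér (1992) and Grishagin *et al.* (1997)).

The proof given here follows the whole sequence of iterations. The length of the selected interval tends to zero, because a bounded segment holds only finitely many well-separated points. At each step we compare the selected interval with the one containing the better of two points, the ε-reserved solution and the best feasible trial. The resulting inequality (4.9) yields all four assertions. No nested intervals or extensions of the functions are needed, and the three formulas for the characteristic are treated together.

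Comparing characteristics by means of the Hölder condition is Strongin's idea, and the elementary bounds on the characteristic and on the new point occur in his proof. Packing arguments are familiar from the analysis of the Piyavskii–Shubert method (see, e.g., Bouttier *et al.* (2020)). Our contribution is the reduction of the whole theorem to a single comparison.

Section 2 supplies the Hölder estimate, for which the original proof relies on a reference. Section 3 describes the scannings and proves their nearness property (Theorem 1 of Strongin (1992)). Section 4 contains the algorithm and the convergence proof. The supplementary Theorem 3 of that paper, which concerns local optimality, is not considered.

## 2. The Problem and a Single Scanning

PROBLEM. Let $D=[-1/2,1/2]^N$ and $g_0(y)=\max_j|y_j|-1/2$. Put

$$P_0=\mathbb R^N,\qquad P_{i+1}=\{y\in P_i: g_i(y)\le 0\},\quad 0\le i\le m,$$

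so that $P_1=D$. Each function $g_i$, $0\le i\le m+1$, need only be defined on $P_i$. We assume that, in the Euclidean norm,

$$|g_i(y')-g_i(y'')|\le L_i\|y'-y''\|,\qquad y',y''\in P_i. \tag{2.1}$$

The problem is to minimize $\varphi=g_{m+1}$ over the *feasible set* $P_{m+1}$. By induction each $P_i$ is closed, so the feasible set is compact.

The *index* of a point $y$ is the largest $\nu$ with $y\in P_\nu$, and its *value* is $g_\nu(y)$. The value is positive whenever $\nu\le m$. A *trial* at $y$ computes the index and the value.

DEFINITION. Given positive numbers $\varepsilon_0,\dots,\varepsilon_m$, an *ε-reserved solution* is a point $y_\varepsilon$ minimizing $\varphi$ subject to $g_i(y)\le-\varepsilon_i$, $0\le i\le m$.

SPACE-FILLING CURVES. The $M$th partition of $[0,1]$ consists of $2^{MN}$ equal closed subintervals, and that of a cube consists of $2^{MN}$ equal closed subcubes. By a *scanning* of a cube we mean a continuous map $\gamma$ of $[0,1]$ onto it with two properties, for every $M$:

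- each subinterval of the $M$th partition is mapped onto a subcube of the $M$th partition, and this correspondence is one-to-one;
- the subcubes of consecutive subintervals have a common $(N-1)$-dimensional face.

Every curve defined by Conditions 1–3 of Strongin (1992) is a scanning, since the image of a closed subinterval is a compact dense subset of its subcube.

LEMMA 1. *Any scanning $\gamma$ of a cube of edge 2 satisfies*

$$\|\gamma(x')-\gamma(x'')\|\le 4\sqrt N\,|x'-x''|^{1/N}. \tag{2.2}$$

COMMENT 1. Strongin (1992) quotes the coefficient $4\sqrt N$ for the unit cube and then applies it to cubes of edge 2. Even the usual unit-cube coefficient $2\sqrt{N+3}$ (Strongin and Sergeyev (2000), Theorem 8.1) gives only $4\sqrt{N+3}$ after scaling. That classical bound is (2.3) below. The rest of the proof of the lemma serves only to justify the constant in Strongin's theorem as printed.

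*Proof.* Let $x'<x''$. Take the least $M\ge1$ for which $[x',x'']$ contains a whole subinterval of the $M$th partition, and let $n\ge 1$ be the number of such subintervals. Change units so that these subintervals have length 1 and their subcubes have edge 1. In the new units put $\tau=x''-x'\ge n$ and $E=\|\gamma(x')-\gamma(x'')\|^2$. Then (2.2) reads $E\le4N\tau^{2/N}$.

The arc $\gamma([x',x''])$ is covered by a chain of the $n$ subcubes and at most two more, which cover the remainders at the ends. Let the bounding box of this chain have sides $1+d_j$, where $d_1\ge\dots\ge d_N\ge0$. By the choice of $M$, the chain lies in at most two consecutive subcubes of the previous partition. Hence $d_1\le3$ and $d_j\le1$ for $j>1$, so that

$$E\le\sum_j(1+d_j)^2\le4N+12. \tag{2.3}$$

Each cube added to the chain increases the sum of the sides by at most its edge, so $\sum_jd_j\le n+1$.

Let $N\ge4$. Since $(1+d_1)^2\le7+3d_1$ and $(1+d_j)^2\le1+3d_j$ for $j>1$, we have $E\le N+3n+9\le4N+3(n-1)$. Together with (2.3), this gives

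$$E\le4N+3\min\{n-1,4\}\le4N+8\ln n\le4Nn^{2/N}.$$

The middle inequality follows from the concavity of the logarithm and $8\ln5>12$.

Let $N=2$ or $3$. If $n\ge3$, then (2.3) suffices, because $4N+12\le4N\cdot3^{2/N}$. If $n\le2$, we use

$$E\le N-1+\Big(1+\sum_jd_j\Big)^2\le N-1+(n+2)^2.$$

For $N=3$ the right side is $11$ or $18$, which is at most $12n^{2/3}$. For $N=2$ it is $10$ or $17$, which is at most $8\tau$ if $\tau\ge n+1/4$. If $N=2$ and $\tau<n+1/4$, each remainder is covered by one square of the next partition, of edge $1/2$. With these squares in the chain, $\sum_jd_j\le n$ and $E\le1+(n+1)^2\le8n$.

Finally, for $N=1$ the map $\gamma$ is affine and $E=\tau^2$. ■

## 3. Joint Scannings

Fix an integer $L\ge0$. Each of the cubes

$$D_l=[-1/2-2^{-l},\ 3/2-2^{-l}]^N,\qquad 0\le l\le L,$$

has edge 2 and contains $D$. Let $\gamma_0$ be a scanning of $D_0$, and let $\gamma_l$ be its translate scanning $D_l$. The *multiple scanning* is

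$$Y(x)=\gamma_l(x-l),\qquad x\in[l,l+1),\quad 0\le l\le L.$$

The following property explains the choice of shifts, although Section 4 does not depend on it. We state it on closed parameter intervals. The idea of using two interlacing grids is Strongin's.

THEOREM 1. *Let $p$ be an integer with $1\le p\le L$. If a segment in $D$ is parallel to a coordinate axis and has length at most $2^{-p}$, then it lies in $\gamma_l(d)$ for some $l\le L$ and some closed interval $d\subset[0,1]$ of length $2^{-pN}$.*

*Proof.* Along the given axis, the $p$th partition of $D_l$ has its cuts at points of $-1/2-2^{-l}+2^{1-p}\mathbb Z$. For $l=p-1$ and $l=p$ these two grids alternate with spacing $2^{-p}$, so the interior of the segment crosses at most one of them. The segment therefore lies in a single closed subcube of the other partition. This subcube is the image of an interval of length $2^{-pN}$. ■

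## 4. Convergence of the Algorithm with a Multiple Scanning

ALGORITHM. We restate the method of Strongin (1992). It keeps a growing set of *nodes*

$$0=x_0<x_1<\dots<x_{k+1}=L+1.$$

The integers $0,\dots,L+1$ are nodes of index $-1$ and have no value. Every other node $x_i$ is a pre-image under $Y$ of a trial point, and carries the index and the value $z_i$ of that point.

The first trial is made at a point $y^1\in D$, and a pre-image of it is stored in each $(l,l+1)$. Thus every interval $[x_{i-1},x_i]$ lies in some $[l,l+1]$ and has an end with a value. After the trials $y^1,\dots,y^q$, the next one is determined as follows, with a fixed parameter $r>1$.

*Rule 1.* For $0\le\nu\le m+1$, let $\mu_\nu$ be the maximum of $|z_j-z_i|/(x_j-x_i)^{1/N}$ over nodes $x_i<x_j$ of index $\nu$ lying in the same $(l,l+1)$. If there is no such pair, or the maximum is zero, put $\mu_\nu=1$.

*Rule 2.* For the largest index $\nu$ obtained so far, let $z^*_\nu$ be the least value of a node of that index. For smaller $\nu\ge0$, put $z^*_\nu=-\varepsilon_\nu$.

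*Rule 3.* Put $\Delta_i=(x_i-x_{i-1})^{1/N}$, and let $\nu_i$ be the larger of the indices of $x_{i-1}$ and $x_i$. Call the ends of index $\nu_i$ the *leading ends*. Let $\bar z_i$ be the mean of their (one or two) values, and put $e_i=\bar z_i-z^*_{\nu_i}$. The *characteristic* of the interval is

$$R(i)=\Delta_i+\frac{(z_i-z_{i-1})^2}{\mu_{\nu_i}^2\Delta_i}-\frac{4e_i}{r\mu_{\nu_i}}, \tag{4.1}$$

where the middle term is omitted if the ends have different indices. This combines formulas (2.22)–(2.24) of Strongin (1992).

*Rule 4.* Select an interval $t=t(q)$ with the largest characteristic and put

$$x^{q+1}=\frac{x_{t-1}+x_t}2-\frac{\operatorname{sign}(z_t-z_{t-1})}{2r}\left(\frac{|z_t-z_{t-1}|}{\mu_{\nu_t}}\right)^N, \tag{4.2}$$

where the last term is omitted if the ends have different indices. Make the trial at $y^{q+1}=Y(x^{q+1})$ and add $x^{q+1}$ to the nodes. If $y^{q+1}\in D$, add also a pre-image of it in each of the other unit intervals, unless that pre-image is already a node.

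THEOREM 2. *Suppose that:*

1. *the problem has an ε-reserved solution $y_\varepsilon$, with the reserves $\varepsilon_\nu$ used in Rule 2;*
2. *the Lipschitz conditions (2.1) hold;*
3. *from some step on,*

$$r\mu_\nu>16L_\nu\sqrt N,\qquad 0\le\nu\le m+1. \tag{4.3}$$

*Then every accumulation point $\bar y$ of the infinite sequence $\{y^q\}$ is feasible, and*

$$\varphi(\bar y)=\inf\{\varphi(y^q): y^q\text{ is feasible}\}\le\varphi(y_\varepsilon). \tag{4.4}$$

COMMENT 2. The original statement assumes that each $g_i$ has an extension to the cubes $D_l$ with Lipschitz constant $L_i$. This implies (2.1). The other hypotheses are the original ones.

*Proof.* Put $K_\nu=4L_\nu\sqrt N$. By (2.1) and (2.2), $K_\nu$ is a Hölder coefficient of $g_\nu\circ\gamma_l$ on its domain, so $\mu_\nu\le\max\{1,K_\nu\}$. Each $\mu_\nu$ equals 1 until the maximum in Rule 1 becomes positive, and does not decrease afterwards. Hence (4.3) gives a constant $c>0$ such that, for all $\nu$ and all large $q$,

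$$1-4K_\nu/(r\mu_\nu)\ge c. \tag{4.5}$$

By Rule 2, $e_i\ge0$. By Rule 1, $|z_i-z_{i-1}|\le\mu_{\nu_i}\Delta_i$ when the two ends have the same index. Therefore every interval satisfies

$$\Delta_i\le R(i)+\frac{4e_i}{r\mu_{\nu_i}}\le2\Delta_i. \tag{4.6}$$

(1) *The selected intervals shrink.* The same bound on $|z_t-z_{t-1}|$ shows that the point (4.2) is within $\Delta_t^N/(2r)$ of the midpoint of its interval. Its distance from every earlier node is thus at least $(1-1/r)\Delta_t^N/2$. For any $\delta>0$, the points produced at the steps with $\Delta_t\ge\delta$ are therefore pairwise at least $(1-1/r)\delta^N/2$ apart. Only finitely many such points fit in $[0,L+1]$, so

$$\Delta_t\to0\quad\text{as }q\to\infty. \tag{4.7}$$

(2) *The comparison.* Let $u=u(q)$ be a point with the least value of $\varphi$ among $y_\varepsilon$ and the feasible trials made so far. Choose an interval $s=s(q)$ as follows.

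- If $u$ is one of these trials, take an interval that has a stored pre-image of $u$ as an end. Then $\nu_s=m+1$.
- Otherwise $u=y_\varepsilon$. Take an interval in $[0,1]$ containing a point $w$ with $\gamma_0(w)=u$.

In both cases $g_{\nu_s}(u)\le z^*_{\nu_s}$. For $\nu_s=m+1$ this holds by the choice of $u$. For $\nu_s\le m$ it holds because $g_{\nu_s}(y_\varepsilon)\le-\varepsilon_{\nu_s}\le z^*_{\nu_s}$.

Since $u$ is feasible, it lies in the domain of $g_{\nu_s}$. The Hölder condition between its pre-image and each leading end gives

$$e_s\le\bar z_s-g_{\nu_s}(u)\le K_{\nu_s}\Delta_s. \tag{4.8}$$

Combining this with (4.5), (4.6) and the choice of $t$, we obtain for all large $q$

$$c\,\Delta_s\le R(s)\le R(t)\le2\Delta_t-\frac{4e_t}{r\mu_{\nu_t}}. \tag{4.9}$$

Here $\Delta_s$ and $e_t$ are non-negative and the $\mu_\nu$ are bounded. So (4.7) forces both $\Delta_s\to0$ and $e_t\to0$.

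(3) *Consequence of $\Delta_s\to0$.* If $\nu_s\le m$, the middle term of (4.8) exceeds $\varepsilon_{\nu_s}$, since $\bar z_s>0$ and $u=y_\varepsilon$. Hence $\nu_s=m+1$ for all large $q$. In particular, feasible trials exist, and by (4.8)

$$z^*_{m+1}\le\bar z_s\le\varphi(y_\varepsilon)+K_{m+1}\Delta_s.$$

As $q\to\infty$, the left side decreases to the infimum $\varphi^*$ in (4.4). Thus $\varphi^*\le\varphi(y_\varepsilon)$.

(4) *Consequence of $e_t\to0$.* Once a feasible trial exists, $z_\nu^*=-\varepsilon_\nu$ for all $\nu\le m$, so $\nu_t\le m$ implies $e_t>\varepsilon_{\nu_t}$. Hence $\nu_t=m+1$ for all large $q$. The image $v^q$ of a leading end of interval $t$ with the least value is then feasible, and

$$z^*_{m+1}\le\varphi(v^q)\le z^*_{m+1}+e_t,\qquad \|y^{q+1}-v^q\|\le4\sqrt N\,\Delta_t.$$

So $\varphi(v^q)\to\varphi^*$, and every accumulation point $\bar y$ of $\{y^q\}$ is an accumulation point of $\{v^q\}$. The feasible set is closed and $\varphi$ is continuous on it. Therefore $\bar y$ is feasible and $\varphi(\bar y)=\varphi^*$. ■
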